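# State complexity of rare-switching tracking with a clock: sharp period–memory tradeoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-state controller tracks a symmetric binary Markov signal with switching probability $r$ through a fixed binary symmetric channel of error $\eta$. Without a clock, coming within a factor $1+\epsilon$ of the causal Bayes error takes order $L=\log(1/r)$ states. We ask how many states are saved by a free clock of period at most $T$.

Fix $\epsilon>0$ and let $r\downarrow0$. If $T\to\infty$ and $T=o(L)$, the least number of states is asymptotic to $C_\epsilon L(\log T)/T$. If $T/L\to\theta\in(0,\infty]$, the least time-averaged number of states is asymptotic to $M(\epsilon,\theta)\log L$. Both coefficients are explicit. With an unrestricted clock, the peak number of states also has order $\log L$. We determine its coefficient above an explicit threshold in $\epsilon$, and show that its lower and upper coefficients are both asymptotic to $4\eta(1-\eta)/((1-2\eta)\epsilon^2)$ as $\epsilon\downarrow0$.

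The converses allow arbitrary private randomization, and the constructions are deterministic. The method also gives the exact Stein exponent for testing between the two channel output laws with $\mu\log n$ time-varying states.

**Mathematics Subject Classification (2020).** Primary 62M20; Secondary 62F03, 94A15, 60J10.

**Keywords.** finite-memory inference; time-varying automata; rare transitions; state complexity; Stein exponent.

## 1 Introduction and results

Petkov [1] showed that tracking a rarely switching bit at a fixed relative excess error requires order $\log(1/r)$ states. That model excludes an external clock. A clock carries no information about the signal, but it lets a controller store only how far the evidence lags behind a schedule. This suggests a quantitative question: *how many states does a clock with $T$ phases save?*

We show that a long period divides the state count by order $T/\log T$, until $T$ reaches order $\log(1/r)$. At that point the count has order $\log\log(1/r)$, and no longer clock reduces this order. Our main results identify the leading coefficients.

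**Related work on time-varying memory.** Hellman and Cover [2] solved static testing by time-invariant automata. With time-varying rules, a few states already give vanishing error [3, 4]. Cover, Freedman and Hellman [5] described optimal time-varying rules at a finite horizon, and Appendix A.2 is a version of their structural result. The survey [6, Section 3.1] compares the two models. Tay, Tsitsiklis and Win [7] proved that the Bayes error of a tandem with one-bit messages decays subexponentially. Braverman, Garg and Zamir [8] studied the width needed to distinguish coins of vanishing bias with constant error. These works treat a fixed hypothesis, while [1, 9] treat a changing one with time-invariant rules. We know of no earlier determination of the coefficients below.

Our constructions combine familiar devices: Page's reflected sum [11], repeated one-sided tests [12], series–parallel amplification [13], and McNaughton's wrap-around schedule [14]. The accounting of waiting time plus test duration is the one used for age of information [15].

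### 1.1 Model and conventions

The hidden bit $S_t$ is fair and flips at each step with probability $r$. Given the hidden path, the observations $O_t$ are independent, and $O_t\ne S_t$ with fixed probability $\eta\in(0,1/2)$. With natural logarithms, put

$$p=1-\eta,\quad q=\eta,\quad a=\log(p/q),\quad D=(p-q)a,\quad L=\log(1/r).$$

We use the classical fact that the causal Bayes error satisfies $e_B\sim rL/D$ as $r\downarrow0$; see [10] and [1, Proposition 7].

A *clocked controller* has a finite state set $\mathcal Y_t$ at each time $t\ge0$. Its state $Y_t$ is drawn from a time-dependent kernel given $(Y_{t-1},O_t)$, using private randomness. A time-dependent map assigns a decision to $Y_t$. The joint law of $(S_0,Y_0)$ is arbitrary subject to $S_0$ being fair, and everything may depend on $r$. If $e_t$ is the probability of a wrong decision at time $t$, the error, peak count and mean count are

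$$e=\limsup_{H\to\infty}\frac1H\sum_{t\le H}e_t,\qquad m=\sup_t|\mathcal Y_t|,\qquad \bar m=\limsup_{H\to\infty}\frac1H\sum_{t\le H}|\mathcal Y_t|.$$

The controller has *period* $T$ if its state sets, kernels and decision maps depend only on $t\bmod T$. Let $m_\epsilon(r,T)$ and $\bar m_\epsilon(r,T)$ be the infima of $m$ and $\bar m$ over controllers with some period at most $T$ and with $e\le(1+\epsilon)e_B$. For $T=\infty$, no periodicity is required. The setting of [1] is $T=1$.

All coefficients come from one function. For $g\ge0$ put

$$K(g)=\log(p+qe^g),\qquad k(g)=K(g)/g\quad(k(0)=q),$$

$$f(g)=\max_{h\ge0}\{(1-k(g))h-K(h)\},\qquad G(g)=gf(g).$$

Let $g_*>0$ be the unique root of $K'(g)+k(g)=1$, and write

$$G_*=G(g_*),\qquad \Psi=(1+\epsilon)/D.$$

**Theorem 1** (Short clocks)**.** *Fix $\epsilon>0$. If $T=T(r)\to\infty$ and $T/L\to0$ as $r\downarrow0$, then*

$$m_\epsilon(r,T)\sim\bar m_\epsilon(r,T)\sim C_\epsilon\frac{L\log T}{T},\qquad C_\epsilon=\min\left\{\frac2{G(g)}:\ 0<g\le g_*,\ \frac1{f(g)}\le\Psi\right\}.$$

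**Theorem 2** (Long clocks, mean count)**.** *Fix $\epsilon>0$. If $T/L\to\theta\in(0,\infty]$, where $T=\infty$ is allowed, then*

$$\lim_{r\downarrow0}\frac{\bar m_\epsilon(r,T)}{\log L}=M(\epsilon,\theta):=\min\left\{\frac2{\Delta G(g)}:\ 0<g\le g_*,\ 0<\Delta\le\theta,\ \frac1{f(g)}+\frac\Delta2\le\Psi\right\}.$$

Let $g_\epsilon\in(0,g_*)$ solve $G'(g_\epsilon)=1/\Psi$. Eliminating $\Delta$ gives

$$M_\epsilon:=M(\epsilon,\infty)=\frac1{\Psi G(g_\epsilon)-g_\epsilon},$$

attained at $\Delta_\epsilon=2(\Psi-1/f(g_\epsilon))$. For the mean count, a clock of period at most $\Delta_\epsilon L$ is therefore asymptotically as good as any clock.

**Theorem 3** (Unrestricted clock, peak count)**.** *Write $m_\epsilon=m_\epsilon(r,\infty)$.*

*(i) For every fixed $\epsilon>0$,*

$$\max\left\{M_\epsilon,\frac2{\Psi G_*}\right\}\le\liminf_{r\downarrow0}\frac{m_\epsilon}{\log L}\le\limsup_{r\downarrow0}\frac{m_\epsilon}{\log L}\le\frac{\lceil g_\epsilon M_\epsilon\rceil}{g_\epsilon}.$$

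*(ii) For every fixed $\epsilon\ge2D/f(g_*)-1$, we have $m_\epsilon/\log L\to2/(\Psi G_*)$.*

*(iii) In the nearly-Bayes limit,*

$$\lim_{\epsilon\downarrow0}\liminf_{r\downarrow0}\frac{\epsilon^2m_\epsilon}{\log L}=\lim_{\epsilon\downarrow0}\limsup_{r\downarrow0}\frac{\epsilon^2m_\epsilon}{\log L}=\frac{4pq}{p-q}.$$

The bounds in (i) agree whenever $g_\epsilon M_\epsilon$ is an integer, which happens along a sequence $\epsilon\downarrow0$. For $\eta=0.1$, we have $g_*\approx2.86$ and $G_*\approx2.61$, and the threshold in (ii) is about $2.85$.

The last result is static. Let $P$ and $Q$ be the laws of independent observations equal to $1$ with probability $p$ and $q$, respectively. A *test of length $n$* is a time-varying, possibly randomized, automaton with layers $\mathcal Y_0,\dots,\mathcal Y_n$, one initial state, and an accepting subset of $\mathcal Y_n$. Its *width* is $\max_t|\mathcal Y_t|$, and its *size* is $Z=\sum_{t<n}|\mathcal Y_t|$.

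**Theorem 4** (Exact Stein exponent)**.** *Fix $\mu>0$ and $u\in(0,1)$. Let $\beta_n$ be the infimum of $Q(\mathrm{accept})$ over tests of length $n$ and width at most $\mu\log n$ with $P(\mathrm{accept})\ge u$. Then*

$$\lim_{n\to\infty}\frac1n\log\frac1{\beta_n}=V(\mu):=\mu\,G(\min\{1/\mu,g_*\}).$$

The central step is a change of measure whose tilt at each state depends on the tilted mass passing through that state. It gives a sharp bound on the evidence that one state can contribute. We then find many disjoint tests inside an arbitrary tracker, by loop erasure for short clocks and by passage-time quantiles for long clocks.

## 2 Tilted-flow converse for finite tests

For $0\le c<D$ put $\Gamma(c)=\sup_{g\ge0}\{G(g)-cg\}$. The following facts are proved in Appendix A.1.

**Lemma 5.**

*(a) On $[0,g_*]$, the function $f$ is positive and strictly decreasing, with $f(g)=D-apq\,g+O(g^2)$. There $G$ is smooth and strictly concave, with $G'(g_*)=0$. Moreover $G\le G_*$ on $[0,\infty)$.*

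*(b) For $0<g\le g_*$, $1/f(g)$ is a convex function of $G(g)^{-1/2}$.*

*(c) Real numbers $x,y\ge0$ satisfy $cx+\Gamma(c)y\ge1$ for all $c\in[0,D)$ if and only if some $g\in(0,g_*]$ has $xf(g)\ge1$ and $yG(g)\ge1$.*

A *node* is a state together with its time. In a deterministic test, let $v^o$ be the successor of node $v$ on observation $o$. The test is *monotone* if its layers are totally ordered, both successor maps are nondecreasing, $v^0\le v^1$ for every $v$, and the accepting set is an upper set.

**Lemma 6** (Tilted flow)**.** *Start a monotone test at any node, and fix $\lambda>0$. Define a path law $\widetilde P$ layer by layer: at a node $v$ visited with probability $\widetilde P(v)$, the next observation is $0$ with probability $k(\lambda\widetilde P(v))$. Then every lower set $E$ of a layer satisfies*

$$e^{\lambda\widetilde P(E)}\le1+(e^\lambda-1)P(E).$$

*Proof.* Equality holds in the starting layer. For a lower set $E$ of a later layer, the preimages $E_o=\{v:v^o\in E\}$ are lower sets, and $E_1\subseteq E_0$. The convex function $K$ vanishes at zero, so it is superadditive. Hence

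$$\lambda\widetilde P(E)=\lambda\widetilde P(E_1)+\sum_{v\in E_0\setminus E_1}K(\lambda\widetilde P(v))\le\lambda\widetilde P(E_1)+K\big(\lambda\widetilde P(E_0\setminus E_1)\big).$$

Exponentiating gives $e^{\lambda\widetilde P(E)}\le pe^{\lambda\widetilde P(E_1)}+qe^{\lambda\widetilde P(E_0)}$. Since $P(E)=pP(E_1)+qP(E_0)$, induction completes the proof. □

**Proposition 7** (Length–size inequality)**.** *Fix $u,\kappa\in(0,1)$. For all sufficiently large $B$, every test with $P(\mathrm{accept})\ge u$ and $Q(\mathrm{accept})\le e^{-B}$ admits $g\in(0,g_*]$ such that*

$$nf(g)\ge(1-\kappa)B,\qquad ZG(g)\ge(1-\kappa)B\log B.$$

*In particular, $cn+\Gamma(c)Z/\log B\ge(1-\kappa)B$ for every $c\in[0,D)$.*

*Proof.* **Reductions.** Consider a sequence of such tests with $B\to\infty$, $n/B\to x$ and $Z/(B\log B)\to y$, where $x,y\in[0,\infty]$. It suffices to find a $g$ that works eventually along the sequence. The strong converse in Stein's lemma gives $x\ge1/D$, so a small $g$ works if $y=\infty$. For $y<\infty$ we prove, for each fixed $c\in[0,D)$, that

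$$cn+\Gamma(c)\frac Z{\log B}\ge(1-o(1))B.\tag{1}$$

Lemma 5(c) then supplies $g$ when $x<\infty$. When $x=\infty$, the case $c=0$ shows that $g_*$ works.

By Lemma 14 with $\Theta=ue^B/2$, we may assume that the test is deterministic and monotone, with $P(\mathrm{accept})\ge u/2$ and $0<Q(\mathrm{accept})\le(2/u)e^{-B}$. Let $\beta(v)$ be the $Q$-probability of acceptance from $v$, and let $v_{\rm in}$ be the initial node. For $v$ in layer $t$ put

$$W(v)=\log\frac{\beta(v)}{\beta(v_{\rm in})}-ct\in[-\infty,\infty).$$

This function is nondecreasing within each layer and rises by at most $b=\log(1/q)$ in one step. It starts at zero and is at least $B'=B-\log(2/u)-cn$ at accepting nodes.

**Bands.** Put $\lambda=\log B$ and $\ell=\lambda^3$. Take a grid $x_j=x_0+j\ell$ with $x_0\in(0,\ell]$. Call a node in a layer $t<n$ a *boundary node* if its value of $W$ is within $\lambda$ of the grid. Averaging over $x_0$ gives a grid with at most $2Z/\lambda^2=o(B)$ boundary nodes.

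Let $J=\lfloor B'/\ell\rfloor-1$. If $J\le0$, then (1) is immediate. Otherwise, for $0\le j<J$, let $\alpha_j$ be the conditional $P$-probability that $W$ never reaches $x_{j+1}$, given that it reaches $x_j$. Every accepted path reaches $x_J$, so

$$\sum_j\alpha_j\le\log(2/u).$$

By the strong Markov property, there is a node $v_j$ with $x_j\le W(v_j)\le x_j+b$ from which $x_{j+1}$ is missed with probability at most $\alpha_j$.

Start at $v_j$. In each layer, merge the nodes with $W\ge x_{j+1}$ into one absorbing top state. This preserves monotonicity. Let $\widetilde P_j$ be the law in Lemma 6, and let $\tilde\alpha_j$ be its probability of missing the top. Then $\tilde\alpha_j\le\lambda^{-1}\log(1+B\alpha_j)$. Concavity and $J\le B/\ell$ give

$$\ell\sum_j\tilde\alpha_j\le\frac B\lambda\log\big(1+\ell\log(2/u)\big)=o(B).\tag{2}$$

Let $W_j$ be $W$ clipped to $[x_j,x_{j+1}]$, with value $x_{j+1}$ at the top. Under $\widetilde P_j$, its expected total increase is at least $\ell(1-\tilde\alpha_j)-b$.

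**The contribution of one node.** Write that expected increase as a sum over nodes of mass times drift. Only nodes with $x_j-b\le W<x_{j+1}$ contribute. A boundary node contributes at most $b$, for at most two values of $j$.

Any other contributing node $v$ has $x_j+\lambda<W(v)<x_{j+1}$, so it belongs to one band only. Put

$$\xi_o=\max\left\{\log\frac{\beta(v^o)}{\beta(v)},\,c-\lambda\right\},\qquad h=\xi_1-\xi_0\ge0,\qquad g=\lambda\widetilde P_j(v).$$

On observation $o$, the increment of $W_j$ is at most $\xi_o-c$. Since $\beta(v)=q\beta(v^1)+p\beta(v^0)$,

$$e^{\xi_0+K(h)}=qe^{\xi_1}+pe^{\xi_0}\le1+e^c/B.$$

The drift is therefore at most

$$\xi_0+(1-k(g))h-c\le f(g)-c+e^c/B.$$

After multiplication by the mass $g/\lambda\le1$, the contribution of $v$ is at most $\Gamma(c)/\lambda+e^c/B$.

Sum over nodes and bands, and use (2). This gives $J\ell\le\Gamma(c)Z/\lambda+o(B)$. Since $J\ell=B-cn-o(B)$, (1) follows. The last assertion of the proposition follows from Lemma 5(c). □

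## 3 Barrier tests and the exact Stein exponent

**Proposition 8.** *Fix $\mu>0$ and $0<\gamma<V(\mu)$. For large $n$ there are deterministic tests of length $n$ and width at most $\mu\log n$, with an absorbing rejection state, such that*

$$P(\mathrm{accept})\to1,\qquad Q(\mathrm{accept})\le e^{-\gamma n},\qquad Q(\text{no rejection by time }\sqrt n)\to0.$$

*Proof.* **One barrier.** Fix $g\in(0,g_*]$ and put $s=1-k(g)$. Let $h$ attain the maximum defining $f(g)$. Starting from $X_0=0$, store

$$X_t=\max\{0,\ X_{t-1}+\lfloor st\rfloor-\lfloor s(t-1)\rfloor-O_t\},$$

and reject when $X_t$ reaches an integer $w$. This uses $w$ live states.

Rejection requires an interval on which $\sum(s-O_i)\ge w-1$, and $\mathbb E_Pe^{g(s-O_i)}=1$. Survival for $t$ steps requires $\sum_{i\le t}O_i\ge st-w$. The maximal inequality, applied at each starting time, and the Chernoff bound give

$$P(\text{rejection by time }t)\le te^{-g(w-1)},\qquad Q(\text{survival to time }t)\le e^{hw-tf(g)}.\tag{3}$$

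If $\mu>1/g_*$, choose $g\in(1/\mu,g_*)$ with $f(g)>\gamma$, and take $w=\lfloor\mu\log n\rfloor-1$. Then (3) proves the claim.

**Narrow tests.** If $\mu\le1/g_*$, take $g=g_*$ and positive integers $A<A'$ with

$$\gamma/f(g_*)<A/A'<\mu g_*.$$

Put $w=\lfloor(\mu\log n-4)/A\rfloor$. Divide time into epochs of length $\ell=\lceil\log^2n\rceil$, and give each epoch $A$ *units* of $w$ states. List the units chronologically and group them into *stages* of $A'$ units, discarding any remainder. A *piece* is a nonempty intersection of a stage with an epoch.

The test must pass all stages in order. In an epoch containing a piece of its current stage, it runs a fresh barrier test on all the states of that piece. Survival passes the stage. The test waits if its current stage has not begun, and rejects if that stage ends without being passed. An epoch meets at most two stages, so $Aw+4$ states suffice.

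By (3), each stage is passed under $Q$ with conditional probability at most $e^{-(1-o(1))\ell f(g_*)}$. There are $(1-o(1))An/(A'\ell)$ stages, and the first ends by time $A'\ell$. This proves both assertions about $Q$.

Suppose that rejection occurs at stage $j$. Let $j'\le j$ be the last stage whose first piece was run. Each of the stages $j',\dots,j-1$ was then passed in an epoch shared with its successor. Outside those $j-j'$ epochs, every piece of stages $j',\dots,j$ was run and failed. These pieces are determined by $(j',j)$ and lie in distinct epochs. Their number of units is

$$(j-j'+1)A'-(j-j')A\ge A'+j-j'.$$

Under $P$, a piece with $i$ units fails with probability at most $\zeta^i$, where $\zeta=\ell e^{-g_*(w-1)}\to0$. Hence $P(\mathrm{reject})\le n\zeta^{A'}/(1-\zeta)$. This tends to zero because $\mu g_*A'/A>1$. □

*Proof of Theorem 4.* Proposition 8 gives achievability. Suppose that an exponent $\gamma>0$ is attained for infinitely many $n$. Proposition 7 with $B=\gamma n$ gives $g\in(0,g_*]$ with

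$$(1-\kappa-o(1))\gamma\le\min\{f(g),\mu G(g)\}.$$

On $(0,g_*]$, $f$ decreases and $G$ increases, so the minimum is at most $V(\mu)$. Let $\kappa\downarrow0$. □

## 4 Two periodic witnesses

A *run* is a maximal time interval on which the hidden bit is constant. In both proofs we condition on the hidden path and bound the errors in a run by continuing that run forever.

**Proposition 9** (Ladder of tests)**.** *Let $T\to\infty$ with $T=o(L)$, and fix $\mu>0$ and $0<\gamma<V(\mu)$. There are deterministic controllers of period $T$ with*

$$e\le(1+o(1))\frac{rL}\gamma,\qquad m\le(1+o(1))\frac{2\mu}\gamma\,\frac{L\log T}T.$$

*Proof.* Take the test of Proposition 8 with length $T$. Write $\alpha=P(\mathrm{reject})\to0$ and $\beta=e^{-\gamma T}$. Put $J=1+\lceil L/(\gamma T-\log2)\rceil$, so that $JT\sim L/\gamma$ and $(2\beta)^{J-1}\le r$.

The controller stores its decision, a rung in $\{0,\dots,J-1\}$, and a test state. In each period it runs the test, complementing the observations when its decision is $1$. Acceptance raises the rung by one. Rejection lowers it by one, unless it is zero. On reaching $J$, the controller reverses its decision and returns to rung zero. It has at most $2J\mu\log T$ states.

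Within a run and with a wrong decision, the rung has upward drift at least $1-2\alpha$ per complete period. The expected number of errors before the first period that begins at rung zero with the correct decision is thus at most $T+JT/(1-2\alpha)$.

Afterwards, each excursion from rung zero reaches $J$ with probability at most $(2\beta)^{J-1}\le r$, by gambler's ruin. Such an event costs at most $JT/(1-2\alpha)$ expected errors, and at most one excursion begins per period. Runs begin at rate $r$, so

$$e\le r\left(T+\frac{JT}{1-2\alpha}\right)+\frac{rJ}{1-2\alpha}=(1+o(1))\frac{rL}\gamma.\qquad\square$$

**Proposition 10** (Staggered tests)**.** *Fix $\mu,\Delta>0$ and $x>1/V(\mu)$. There are deterministic controllers of period at most $\Delta L$ with*

$$\frac e{rL}\le x+\frac\Delta2+o(1),\qquad\frac{\bar m}{\log L}\le\frac{2x}\Delta\mu+o(1),\qquad\frac m{\log L}\le\left\lceil\frac{2x}\Delta\right\rceil\mu+o(1).$$

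*Proof.* Put $d=\lfloor\Delta L/2\rfloor$ and $n=\lfloor2xd/\Delta\rfloor$. Take the test of Proposition 8 with length $n$ and $1/x<\gamma<V(\mu)$. Eventually $Q(\mathrm{accept})\le r$.

The controller has two rest states, with decisions $0$ and $1$. At even multiples of $d$, it launches the test if it is in rest state $0$. At odd multiples of $d$, it launches the test on complemented observations if it is in rest state $1$. The decision stays fixed during a test. Rejection returns the controller at once to its rest state, and acceptance sends it to the other rest state.

Overlapping scheduled tests use separate states. At most $\lceil n/d\rceil$ overlap at any time, and at most $n/d$ on average. This gives both state bounds.

During a run, the correct rest state is reached from any state in expected time $O(n)$. A test launched from that rest state is accepted with probability at most $r$ and then costs $O(n)$ expected errors. Since $d\asymp n$, these events contribute $O(r)$ to $e$. All other errors precede the run's first visit to the correct rest state.

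Some switches occur within $n^2$ steps of the preceding switch, or within $\sqrt n$ steps after a multiple of $d$. They have rate $o(r)$ and cost $O(n)$ expected errors each.

At any other switch, the controller is in the previously correct rest state with probability $1-o(1)$. Indeed, it reaches that state during the preceding $n^2$ steps with probability $1-O(1/n)$. A later test in that interval is accepted with probability $O(nr)$. Each of the $O(1)$ tests that could still be running has survived with probability $o(1)$.

After such a switch, the controller waits at most $d$ steps on average for a launch. With probability $1-o(1)$, the test accepts $n$ steps later. Thus $e\le r(n+d+o(n))$. □

## 5 From tracking error to passage times

For the converses, fix $\epsilon$ and consider controllers with $e\le(1+\epsilon)e_B$ and $\bar m<\infty$. Fix a small $\kappa\in(0,1/4]$ and put $N=\lceil L/\kappa\rceil$. We let $r\downarrow0$ before $\kappa\downarrow0$. Constants in $O(\kappa)$ do not depend on $r$ or on the controller.

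Choose a horizon $H\ge1/r$ so large that

$$\sum_{t\le H+L^2}e_t\le(e+r)H,\qquad\sum_{t\le H+L^2}|\mathcal Y_t|\le(\bar m+1)H.$$

For $s\in\{0,1\}$ put

$$\Psi_s=\frac2{rLH}\sum_{t\le H+L^2}\Pr(S_t=s,\text{ the decision at time }t\text{ is wrong}).$$

Then

$$\Psi_0+\Psi_1\le2\Psi+o(1).\tag{4}$$

We describe passages from decision $0$ to decision $1$. Every statement has a mirror image for the opposite direction.

For a node $v$ at time $t(v)$, let $P_v$ and $Q_v$ be the laws of the controller started at $v$ with observations from $P$ and $Q$. Let $\tau\ge t(v)$ be the first time with decision $1$. Define

$$\phi(v)=\mathbb E_{Q_v}e^{-(\tau-t(v))/L},\qquad\tau_u(v)=\inf\{s:P_v(\tau\le s)\ge u\}.$$

Call $v$ *safe* if $\phi(v)\le rL^4$, and put

$$F_u(t)=\min\Big\{t+N,\ \inf\{\tau_u(v):v\text{ safe},\ t(v)\ge t\}\Big\}.$$

This function is nondecreasing in both $t$ and $u$, and lies in $[t,t+N]$.

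**Lemma 11.** *For $0<u\le\kappa$,*

$$\frac1{LH}\sum_{t=1}^H(F_u(t)-t)\le\frac{\Psi_1}{1-\kappa}+o(1).$$

*In particular, $F_u(t)<t+N$ for all but $O(\kappa)H$ times $t\le H$.*

*Proof.* Let $\nu_t$ be the law of the node at time $t$, given $S_t=0$. The hidden bit stays constant for $L^2$ steps with probability $1-o(1)$. Hence, for small $r$,

$$\mathbb E_{\nu_t}\phi\le e^{-L}+Q_{\nu_t}(\tau\le t+L^2)\le r+3\sum_{0\le i\le L^2}e_{t+i}.$$

The sum of these bounds over $t\le H$ is $O(rL^3H)$. Markov's inequality gives $\sum_{t\le H}\nu_t(\text{unsafe})=O(H/L)$.

Now classify errors with hidden value $1$ by the last preceding switch. This gives

$$\Psi_1LH\ge(1-r)^N\sum_{t=1}^H\sum_{i=1}^NP_{\nu_t}(\tau>t+i).$$

For a safe node $v$ at time $t$, we have $P_v(\tau>t+i)\ge1-u$ whenever $t+i<F_u(t)$. There are $F_u(t)-t-1$ such $i\ge1$. Discarding unsafe nodes loses only $O(NH/L)=o(LH)$. This proves the inequality, and the last assertion follows from (4). □

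## 6 The matched coefficient for short clocks

Suppose the controller has period $T$, with $T\to\infty$ and $T=o(L)$. Let $Z_s$ be its number of nodes with decision $s$ in one period. Then $Z_0+Z_1=T\bar m$.

**Lemma 12** (Loop-erased passage)**.** *Fix $c\in[0,D)$. Uniformly over safe nodes $v$ with $n:=\tau_\kappa(v)-t(v)\le N$,*

$$cn+\Gamma(c)\frac{Z_0}{\log T}\ge(1-o(1))L.$$

*Proof.* Stop all paths at $\tau$, and put $U=\log\phi$. This function is periodic, equals zero at decision $1$, and satisfies $U(v)\le-L+4\log L$.

Starting at $t(v)$, cut every period in the same way into $I=\lfloor\log T\rfloor$ blocks of length $\ell$ or $\ell-1$, where $\ell=\lceil T/I\rceil$. Then $\ell=o(T)$ and $\log\ell\sim\log T$.

**Gain in one block.** Along the stopped path, $e^{-t/L}\phi$ is a $Q$-martingale. From any node with finite $U$, a rise of at least $x$ within $\ell$ steps therefore has $Q$-probability at most $e^{1-x}$. Its $P$-probability is at most $e^{a\ell+1-x}$. With $b=a+1$,

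$$P(\text{a rise of at least }b\ell+x\text{ within }\ell\text{ steps})\le e^{1-\ell-x}.\tag{5}$$

Let $w$ be a node at the start of a block, with decision $0$ and finite $U(w)$. Let $\mathcal N(w)$ be the set of decision-$0$ nodes in that block with $|U-U(w)|\le b\ell$. Let $X$ be the increase of $U$ over the block. We claim that, uniformly in $w$,

$$\mathbb E_{P_w}\left(X-c\ell-\Gamma(c)\frac{|\mathcal N(w)|}{\log T}\right)_+=o(\ell).\tag{6}$$

Fix $\delta>0$ and put $B=c\ell+\Gamma(c)|\mathcal N(w)|/\log T+\delta\ell$. Suppose first that $B\le b\ell$. Form a test on this block that accepts as soon as $U\ge U(w)+B$, and otherwise rejects on leaving $\mathcal N(w)$.

This test has size at most $|\mathcal N(w)|+2\ell$ and $Q$-acceptance probability at most $e^{1-B}$. If $X\ge B$ but the test rejects, the path has fallen below $U(w)-b\ell$ and then recovered. By (5), the $P$-acceptance probability is thus at least $P_w(X\ge B)-e^{1-\ell}$.

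Since $\log B\sim\log T$, the last inequality of Proposition 7 forces $P_w(X\ge B)=o(1)$, uniformly in $w$. Together with (5), this gives $\mathbb E(X-B)_+=o(\ell)$. If $B>b\ell$, the same conclusion follows from (5) alone. As $\delta$ is arbitrary, (6) holds.

**Erasing returns.** The event $\tau\le t(v)+n$ has $P_v$-probability at least $\kappa$. By (6), it contains a path of positive probability on which the positive parts in (6) sum to $o(L)$. Let $w_0,w_1,\dots$ be the nodes of this path at block starts before $\tau$.

Scan the indices from $i=0$. If some $i'>i$ satisfies

$$i'\equiv i\pmod I,\qquad U(w_{i'})\le U(w_i)+2b\ell,$$

jump to $i'$. Otherwise keep block $i$ and move to $i+1$.

Each jump skips at least $T$ steps and raises $U$ by at most $2b\ell$. All jumps together raise $U$ by at most $2b\ell n/T=o(L)$. Two kept blocks with the same phase start more than $2b\ell$ apart in $U$. Thus the sets $\mathcal N(w_i)$ of kept blocks are disjoint modulo $T$.

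The total rise of $U$ is therefore at most $cn+\Gamma(c)Z_0/\log T+o(L)$. It is also at least $L-4\log L$. □

*Proof of Theorem 1.* For the upper bound, choose $g\in(0,g_*]$ with $f(g)>1/\Psi$. Apply Proposition 9 with $\mu=1/g$ and $1/\Psi<\gamma<f(g)$. The controller is eventually feasible. Let $\gamma\uparrow f(g)$ and take the infimum over $g$ to obtain $C_\epsilon$.

For the lower bound, any period below $\sqrt T$ has a multiple in $[\sqrt T,2\sqrt T]$. Since $(\log T)/T$ is eventually decreasing, it suffices to treat controllers of period $T$.

Lemma 12 gives

$$c(F_\kappa(t)-t)+\Gamma(c)Z_0/\log T\ge(1-o(1))L$$

whenever $F_\kappa(t)<t+N$. Such times exist by Lemma 11, so the inequality also holds when $F_\kappa(t)=t+N$. Average over $t$ and over the two directions, use Lemma 11 and (4), and let $\kappa\downarrow0$. Every finite limit point $y$ of $T\bar m/(2L\log T)$ then satisfies

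$$c\Psi+\Gamma(c)y\ge1\qquad(0\le c<D).$$

By Lemma 5(c), $2y\ge C_\epsilon$. Since $\bar m\le m$, both asymptotic formulas follow. □

## 7 The matched coefficient for long clocks

We now assign disjoint sets of nodes to different decision deadlines. Periodicity is needed only for the last assertion of the lemma.

**Lemma 13** (Disjoint tests)**.** *For small $r$, there are a set $\mathcal R\subseteq\{1,\dots,H\}$ with $|\mathcal R|\ge(1-O(\kappa))H$, times $\max\mathcal R=t_1>t_2>\cdots$ in $\mathcal R$, and lengths $n_j<N$ with the following properties.*

*(a) There are disjoint sets $\mathcal C_j$ of decision-$0$ nodes, with times in $[t_j,t_j+n_j)$, and numbers $g_j\in(0,g_*]$ such that*

$$n_jf(g_j)\ge(1-\kappa)L,\qquad|\mathcal C_j|G(g_j)\ge(1-\kappa)L\log L.$$

*(b) If $t_{j(t)}$ is the earliest of these times at or after $t$, then*

$$\sum_{t\in\mathcal R}\big(t_{j(t)}+n_{j(t)}-t\big)\le(\Psi_1+O(\kappa))LH.$$

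*(c) If the controller has a period $T'>\kappa L$, each index equals $j(t)$ for at most $T'$ times $t\in\mathcal R$.*

*Proof.* **A stable quantile.** Put $u_i=\kappa^{4^i}$ for $0\le i\le\lceil2\kappa^{-3}\rceil$. For each $t$, the differences $F_{u_i}(t)-F_{u_{i+1}}(t)$ are nonnegative and sum to at most $N\le2L/\kappa$. Hence some $u=u_i$ satisfies

$$\sum_{t=1}^H\big(F_u(t)-F_{u^4}(t)\big)\le\kappa^2LH.$$

The possible values of $u$ form a finite set independent of $r$. Let $\mathcal R$ consist of the times with

$$F_u(t)<t+N,\qquad F_u(t)-F_{u^4}(t)\le\kappa L.$$

Markov's inequality and Lemma 11 give the asserted size of $\mathcal R$.

Given $t_j$, let $t_{j+1}$ be the last time in $\mathcal R$ with $F_u(t_{j+1})<F_{u^4}(t_j)$, and stop if there is none. Put $n_j=F_u(t_j)-t_j$. The intervals $I_j=[F_{u^4}(t_j),F_u(t_j)]$ are disjoint.

If $j(t)=j$, then $F_u(t)\ge F_{u^4}(t_j)\ge t_j+n_j-\kappa L$. Lemma 11 now gives (b).

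In the periodic case, $F_u(t+T')=F_u(t)+T'$, and likewise for $u^4$. If $t_j>T'$, then $t_j-T'$ lies in $\mathcal R$ and satisfies the inequality defining $t_{j+1}$. Thus $t_{j+1}\ge t_j-T'$, which proves (c).

**The tests.** Let $\mathcal C_j$ be the set of decision-$0$ nodes $v$ with $t(v)\ge t_j$ and $\tau_{u^2}(v)\in I_j$. These sets are disjoint and lie in the stated time intervals.

Choose a safe node $v_j$ with $t(v_j)\ge t_j$ and $\tau_u(v_j)=F_u(t_j)$. Then

$$P_{v_j}(\tau\le\max I_j)\ge u,\qquad P_{v_j}(\tau<\min I_j)<u^4.$$

Run the controller from $v_j$. Accept if it reaches decision $1$ by time $\max I_j$ and stays in $\mathcal C_j$ until then.

By the strong Markov property, the probability of visiting a node with $\tau_{u^2}<\min I_j$ before $\tau$ is at most $u^4/u^2$. The probability of visiting a node with $\tau_{u^2}>\max I_j$ before $\tau$, and still having $\tau\le\max I_j$, is at most $u^2$. Hence

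$$P(\mathrm{accept})\ge u-2u^2\ge u/2.$$

Safety gives $Q(\mathrm{accept})\le e^{N/L}rL^4=e^{-(1-o(1))L}$. The test has length at most $n_j$ and size at most $|\mathcal C_j|+2N$. Proposition 7 proves (a). □

*Proof of Theorem 2.* For the upper bound, take $(g,\Delta)$ with $\Delta<\theta$ and $1/f(g)+\Delta/2<\Psi$. Apply Proposition 10 with $\mu=1/g$, and let $x\downarrow1/f(g)$. The resulting coefficients $2/(\Delta G(g))$ have infimum $M=M(\epsilon,\theta)$.

For the lower bound, put $z=G(g)^{-1/2}$. The objective $2z^2/\Delta$ is jointly convex, and the delay constraint is convex by Lemma 5(b). That constraint is strictly feasible because $f(0)=D$. Lagrange duality gives $\sigma\ge0$ such that

$$\frac2{\Delta G(g)}+\sigma\left(\frac1{f(g)}+\frac\Delta2\right)\ge M+\sigma\Psi\qquad(0<g\le g_*,\ 0<\Delta\le\theta).\tag{7}$$

In Lemma 13, let $d_j$ be the number of $t\in\mathcal R$ with $j(t)=j$. If $\theta<\infty$, the controller has a period in $(T/2,T]$. For $\kappa<\theta/3$, part (c) then gives $(1-\kappa)d_j/L\le\theta$ eventually. In all cases we may apply (7) at $(g_j,(1-\kappa)d_j/L)$. With part (a), this gives

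$$\frac{2|\mathcal C_j|}{d_j\log L}+\frac\sigma L\left(n_j+\frac{d_j}2\right)\ge(1-\kappa)^2(M+\sigma\Psi).$$

The times assigned to $j$ contribute at least $d_j(n_j+(d_j-1)/2)$ to the sum in (b). Multiply the last display by $d_j/H$ and sum over $j$:

$$\frac{2\sum_j|\mathcal C_j|}{H\log L}+\sigma\Psi_1\ge M+\sigma\Psi-O(\kappa).$$

Average this inequality with its mirror image. The two families of nodes have opposite decisions, so together they contain at most $(\bar m+1)H$ nodes. By (4), $\liminf\bar m/\log L\ge M-O(\kappa)$. Let $\kappa\downarrow0$. □

## 8 Peak cardinality with an unrestricted clock

*Proof of Theorem 3.* **Lower bounds.** The bound $M_\epsilon$ follows from Theorem 2.

For the other bound, apply Lemma 13 in both directions and put

$$d_0=\frac{(1-\kappa)L\log L}{G_*m}.$$

The extracted node sets are disjoint, and each has at least $d_0m$ elements. There are therefore at most $(H+N)/d_0$ of them.

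Let $\mathcal R'$ be the intersection of the two sets $\mathcal R$. For $t\in\mathcal R'$, let $s(t)$ be the earliest starting time, from either family, at or after $t$. Both node sets assigned to $t$ lie at times at least $s(t)$, and each layer has at most $m$ nodes. The earlier of their deadlines is thus at least $s(t)+d_0$, and the later is at least $s(t)+2d_0$. Adding the two inequalities in Lemma 13(b) gives

$$\sum_{t\in\mathcal R'}\big(2(s(t)-t)+3d_0\big)\le(2\Psi+O(\kappa))LH.$$

Group the times by the value of $s(t)$. The Cauchy–Schwarz inequality gives

$$\sum_{t\in\mathcal R'}2(s(t)-t)\ge\frac{|\mathcal R'|^2d_0}{H+N}-H.$$

Hence $4d_0\le(2\Psi+O(\kappa))L$. Letting $\kappa\downarrow0$ proves the lower bound $2/(\Psi G_*)$.

**Upper bounds.** For (i), take $g<g_\epsilon$ and apply Proposition 10 with

$$\mu=1/g,\qquad\Delta=\Delta_\epsilon,\qquad1/f(g)<x<1/f(g_\epsilon).$$

Then $x+\Delta/2<\Psi$ and $2x/\Delta<g_\epsilon M_\epsilon$. Let $g\uparrow g_\epsilon$.

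Under the hypothesis of (ii), $\mu_0=2/(\Psi G_*)$ is at most $1/g_*$, so $V(\mu_0)=2/\Psi$. The function $V$ is strictly increasing. For $\mu>\mu_0$, choose $1/V(\mu)<x<\Psi/2$ and $\Delta=2x$. Proposition 10 gives a feasible controller with peak coefficient at most $\mu$. Let $\mu\downarrow\mu_0$.

**Small tolerance.** Lemma 5(a) gives, as $\epsilon\downarrow0$,

$$g_\epsilon\sim\frac{(p-q)\epsilon}{2pq},\qquad M_\epsilon\sim\frac{4pq}{(p-q)\epsilon^2}.$$

The continuous function $g_\epsilon M_\epsilon$ is therefore asymptotic to $2/\epsilon$. It takes every large integer value, and $\lceil g_\epsilon M_\epsilon\rceil/g_\epsilon\sim M_\epsilon$. Part (iii) follows from (i). □

## 9 Scope and open questions

All results concern a fixed binary symmetric channel, and $\epsilon$ is fixed before $r\downarrow0$. The clock is exact, and neither its phases nor the transition tables are charged as memory. Bounded periods are not covered, so these theorems do not address the fixed-tolerance question for $T=1$ raised in [1].

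Along every diverging period sequence for which $T/L$ has a limit, the mean count is determined to leading order. The peak count is determined for short clocks. For an unrestricted clock, it is determined above the threshold of Theorem 3(ii), at the tolerances where $g_\epsilon M_\epsilon$ is an integer, and in the iterated nearly-Bayes limit. We do not determine its coefficient at the remaining tolerances, or in general when $T$ is comparable with $L$. In those cases only boundedly many tests overlap in our construction, so rounding their number affects the leading term.

## AI assistance disclosure

This paper was written by an AI system. It has not undergone peer review.

## A Convexity and a classical reduction

### A.1 Proof of Lemma 5

**Derivatives.** For $0<g\le g_*$, write $x=K'(g)$ and $k=k(g)$. Then $q<k<x\le1-k$ and $k'=(x-k)/g$. The maximizer $h$ defining $f(g)$ solves $K'(h)=1-k$, so $h\ge g_*\ge g$. Using $K''=K'(1-K')$, we obtain

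$$f'=-hk',\qquad G-gG'=gh(x-k),\qquad G''=-hx(1-x)+\frac{(x-k)^2}{gk(1-k)}.$$

At $g=0$ we have $h=2a$, $f=D$ and $k'=pq/2$, which gives the expansion of $f$. At $g=g_*$ we have $h=g$ and $x=1-k$, so $f=g(1-2k)>0$ and $G'=0$.

**A curvature bound.** Put

$$\rho=\frac{gx(1-x)}{x-k},\qquad\rho_0=\frac{gk(1-k)}{x-k},\qquad y=\frac{x-q}p.$$

Then $\rho\ge\rho_0$. Also $gk=-\log(1-y)$ and $(x-k)/(1-k)\le y$, so

$$\rho_0\ge\frac{-\log(1-y)}y\ge1.$$

We next show that $\rho\ge3/2$, using $g(x-k)=\int_0^gsK''(s)\,ds$.

- If $x\le1/2$, then $K''(s)\le x(1-x)$ on $[0,g]$, so $\rho\ge2$.
- If $1/2\le x\le3/4$, then $K''\le1/4$ gives $\rho\ge8x(1-x)\ge3/2$.
- If $x\ge3/4$, then $p>x$ gives $y\ge2/3$, so $\rho\ge\rho_0\ge\frac32\log3$.

Since $h\ge g$, it follows that

$$\frac{-g^2G''}{G-gG'}\ge\rho-\frac1{\rho_0}\ge\frac12.\tag{8}$$

Thus $G$ is strictly concave on $[0,g_*]$.

For $g>g_*$, the maximizer satisfies $h<g_*$. The expression $gh-gK(h)-hK(g)$ is symmetric in $g$ and $h$, so $G(g)\le G(h)\le G_*$. This proves (a).

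**Convexity.** By (8), $(G-gG')/\sqrt g$ is nondecreasing. The derivative of $1/f$ with respect to $G^{-1/2}$ is

$$-\frac{G-gG'}{\sqrt g}\cdot\frac2{G'\sqrt f}.$$

It decreases with $g$, and hence increases with $G^{-1/2}$. This proves (b).

**Duality.** Now let $x,y$ be as in (c). If $xf(g)\ge1$ and $yG(g)\ge1$, then

$$cx+\Gamma(c)y\ge\frac{cg+\Gamma(c)}{G(g)}\ge1.$$

Conversely, the inequalities at $c=0$ and as $c\uparrow D$ force $x,y>0$. Take $g=\min\{x/y,g_*\}$ and $c=G'(g)$. Then $\Gamma(c)=G(g)-cg$ and $c(x-gy)=0$. Hence $yG(g)\ge1$, and $xf(g)\ge yG(g)\ge1$. □

### A.2 Reduction to monotone tests

The following is the standard likelihood-ratio argument; compare [5].

**Lemma 14.** *Fix $\Theta>0$. Every test can be replaced by a deterministic monotone test of the same length, with no larger layers and no smaller value of $P(\mathrm{accept})-\Theta Q(\mathrm{accept})$.*

*Proof.* Realize the kernels as independent random maps, and fix a realization whose value is at least the average.

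Proceed forward through the layers. Suppose every state $v$ in layer $t$ is reachable, and the likelihood ratios $\Lambda(v)=P(v)/Q(v)$ are distinct. Order the states by $\Lambda$. The pair $(v,o)$ has likelihood ratio $x=\Lambda(v)e^{a(2o-1)}$. Redirect it to a state $z$ of the next layer that maximizes

$$xP_z(\mathrm{accept})-\Theta Q_z(\mathrm{accept}),$$

breaking ties by a fixed priority order. This does not lower the value.

For each $z$, the values of $x$ that select it form an interval. Delete the unused states and order the others by these disjoint intervals. The new likelihood ratio of each state lies in its own interval, so the induction continues. Both successor maps are nondecreasing, and $v^0\le v^1$.

In the last layer, accept exactly the states with $\Lambda>\Theta$. □
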